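# When Selective Classification Must Magnify Disparities Across Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective classification trades coverage for accuracy, but the gains can be shared unevenly across groups. Jones et al. (2021) showed that thresholding the softmax confidence can leave the worst group behind a group-agnostic reference. In this paper, we ask whether a better way of abstaining can avoid this. We allow the probability of abstaining to be any function of the confidence. On a suitable data distribution, this covers every confidence function for the Bayes predictor.

When the group margin distributions are positive translates of a symmetric log-concave density with full support, we prove that rules which keep up with the reference have worst-group accuracy bounded away from 100%, however low their coverage. For two Gaussian groups of equal variance, we find the exact trade-off between the group accuracies. If their means are a fixed distance apart, a small worst-group error $\varepsilon$ can be reduced to $\varepsilon^{4+o(1)}$ without magnification, and no further. We also give the optimal rate of magnification for regularly varying tails, and the exact coverage exponent at which Gaussian side information about the group removes the barrier.

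## 1 Introduction

A selective classifier answers on some inputs and abstains on the rest. The usual choice, softmax response (SR), answers when the model's confidence exceeds a threshold. Jones et al. (2021) found that SR tends to help most the groups that were already most accurate. They measured this against a *group-agnostic reference*, which keeps as many correct and incorrect predictions as the classifier but picks them without regard to group. Their Proposition 4 shows that, for translated log-concave margin distributions, SR never beats this reference on the worst group.

That result concerns one way of abstaining. The reference needs the test labels, so it was unclear whether some implementable rule could keep up with it. Such a rule might be randomized, or non-monotone in the confidence, or designed with full knowledge of each group's distribution.

In this paper, we prove lower bounds for all such rules, provided that they cannot observe the group at test time. For positive translates of a symmetric log-concave density with full support, every rule that takes the worst group close enough to 100% accuracy magnifies the disparity. The ceiling can be low. Take two equally large groups with margins $\mathcal N(1/2,1)$ and $\mathcal N(1,1)$. The worst group starts at 69.1% accuracy, and SR can take it arbitrarily close to 100%. Yet **every rule that takes it to 72% falls behind its group-agnostic reference**.

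We complement the lower bounds with matching constructions. For two translated groups with regularly varying tails, SR already has the smallest possible shortfall from the reference, to first order at high accuracy. The log-odds gap between the two groups can be halved, but not reduced further. For translated Gaussians we obtain the exact trade-off and the $\varepsilon^4$ barrier.

We also identify ways around the bounds: bounded noise, a worst group with larger variance, and features that reveal the group. For a Gaussian feature of this kind, we compute how much coverage it costs to avoid magnification.

## 2 Related work

**Selective classification.** Chow (1970) characterized optimal abstention for average accuracy. Common confidence functions include SR (Geifman & El-Yaniv, 2017) and Monte Carlo dropout (Gal & Ghahramani, 2016). The closest work is Jones et al. (2021), from which we take the margin framework, the reference, and the log-concave models. Sahoo et al. (2026) compare several confidence scores with that reference empirically, and use a noised margin as a baseline. To our knowledge, no earlier work bounds the shortfall from the reference over all abstention rules.

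**Group disparities.** Lee et al. (2021) and Shah et al. (2022) use sufficiency to ensure that abstention improves every group. In our models SR already improves every group, and the question is whether the gains can be equal. Schreuder & Chzhen (2021) control abstention rates and demographic parity using the group at test time. Baumann et al. (2022) and Benger & Ligett (2026) find optimal group-aware decisions under predictive parity. The former observe that parity can require selecting low-scoring individuals, as our optimal rules also do. Hou & Zhang (2024) study the cost of group-blindness without abstention. The impossibility results of Kleinberg et al. (2017) and Chouldechova (2017) set fairness criteria against each other, whereas ours sets one criterion against the worst group's own accuracy.

**Techniques.** Randomly degrading performance on the better group goes back to Hardt et al. (2016). Our two-point extremal measures are of the kind found in classical moment problems (Karlin & Studden, 1966). Appendix D uses the Gaussian form of the level-1 inequality (see O'Donnell, 2014). We prove the versions that we need.

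## 3 Setup

**Margins and rules.** A prediction made with confidence $t\ge0$ has margin $t$ if it is correct and $-t$ otherwise. Let $f_w$ and $f_o$ be the margin densities of the worst group and of the others. Unless stated otherwise, both are continuous and positive on $\mathbb R$.

A *rule* is a measurable function $s:[0,\infty)\to[0,1]$, not almost everywhere zero, that gives the probability of answering at each confidence. On group $g$, its correct mass, incorrect mass, and log-odds of being correct are
$$C_g(s)=\int_0^\infty s(t)f_g(t)\,dt,\qquad I_g(s)=\int_0^\infty s(t)f_g(-t)\,dt,\qquad L_g(s)=\log\frac{C_g(s)}{I_g(s)}.$$
The group's coverage is $C_g+I_g$, and its selective accuracy is $1/(1+e^{-L_g})$. SR is the family $s_\tau=\mathbf 1\{t\ge\tau\}$, with $s_0$ giving full coverage.

**Metrics.** Let $p$ be the worst group's share of the population. Define $\bar C,\bar I,\bar L$ in the same way from $\bar f=pf_w+(1-p)f_o$. The *disparity* of a rule is
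$$\Delta(s)=\bar L(s)-L_w(s),\qquad\text{with }\Delta_0=\Delta(s_0).$$
On the worst group, the group-agnostic reference for $s$ has correct mass $C_w(s_0)\bar C(s)/\bar C(s_0)$ and incorrect mass $I_w(s_0)\bar I(s)/\bar I(s_0)$. Its log-odds are therefore $L_w(s)+\Delta(s)-\Delta_0$. We say that $s$ *magnifies* if $\Delta(s)>\Delta_0$. This is exactly the condition that $s$ is less accurate than its reference on the worst group.

We allow any $p\in[0,1)$. The case $p=0$ compares the groups directly, since then $\Delta=L_o-L_w$. Our object of study is the least disparity compatible with a given worst-group accuracy,
$$\Delta^*(L)=\inf\{\Delta(s):L_w(s)\ge L\},$$
where $\inf\emptyset=\infty$. There is no constraint on coverage.

**General selective classifiers.** A confidence function may look at the whole input. For any margin densities, however, there is a data distribution $\mathcal D$ on which this adds nothing. Draw the group $g$, a uniform label $y\in\{\pm1\}$, and an independent margin $M\sim f_g$. Let $x=(yM,u)$, where $u$ is independent noise of any dimension. The predictor $\operatorname{sign}(x_1)$ with confidence $|x_1|$ has the given margin densities.

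**Proposition 1 (Reduction to rules).** *On $\mathcal D$, any randomized selective classifier that has positive coverage and predicts $\operatorname{sign}(x_1)$ has the same masses $C_g,I_g$ as some rule.*

*Suppose also that $f_g(t)\ge f_g(-t)$ for both groups and all $t\ge0$. Consider a selective classifier with an arbitrary predictor and worst-group log-odds $L>0$. If a fraction $\beta$ of its errors come from predicting $-\operatorname{sign}(x_1)$, then $\beta<1$ and its disparity is at least $\Delta^*(L)+\log(1-\beta)$.*

The extra hypothesis holds in all the symmetric models below. It makes $\operatorname{sign}(x_1)$ the Bayes predictor for each group. Where $\Delta^*(L)$ is much larger than $\Delta_0$, a classifier can thus avoid magnification only if nearly all its errors come from overruling a label that is most likely in every group.

## 4 Analysis: Log-concave margin distributions

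We first treat the two models that Jones et al. use to compare SR with the reference. Proofs for this section are in Appendix B.

### 4.1 Translated distributions

If $f_w$ is log-concave and $f_o$ is a finite mixture of its translates to the right, then $f_o/f_w$ is nondecreasing. This property alone determines $\Delta^*$ up to factors of two in the odds. Define
$$\ell(t)=\log\frac{f_w(t)}{f_w(-t)},\qquad \lambda(t)=\frac{\bar f(t)/f_w(t)}{\bar f(0)/f_w(0)},$$
$$\Psi(L)=\inf\big\{\log\mathbb E\lambda(T):\ \mathbb Ee^{-\ell(T)}\le e^{-L}\big\},$$
where the infimum is over random variables $T\ge0$. It can be read off the convex hull of the planar curve $(e^{-\ell(t)},\lambda(t))$.

**Proposition 2 (Least disparity under a monotone likelihood ratio).** *If $f_o/f_w$ is nondecreasing, then for all $L>0$,*
$$\Psi(L)\le\Delta^*(L)\le\Psi(L+\log2)+\log2.$$

The lower bound has a simple cause. To be accurate on the worst group, a rule must answer where $\ell$ is large. If the other groups are overrepresented among the correct predictions there, the rule favors them too. Its choice of errors cannot compensate, because the worst group's share of errors is already smallest at the decision boundary.

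**Corollary 1 (A ceiling for rules that do not magnify).** *Let $f$ be even, log-concave, and positive on $\mathbb R$. Let $f_w=f(\cdot-\mu_w)$ with $\mu_w>0$, and let $f_o$ be a finite mixture of densities $f(\cdot-\mu_j)$ with $\mu_j>\mu_w$. Then $\Delta^*(L)\to\infty$ as $L\to\infty$. In particular, rules that do not magnify have worst-group accuracy bounded away from 1.*

Full support cannot be dropped. Let $f$ be uniform on $[-1,1]$, with centers $0<\mu_w<\mu_o<1$. Answer always on $(1-\mu_w,1)$, with probability $\delta$ on $(0,1-\mu_o)$, and never elsewhere. Both groups then have $I_g=\delta(1-\mu_o)/2$ and $C_g=\mu_w/2+I_g$. Their accuracies are equal and tend to 1 as $\delta\to0$.

### 4.2 Translated and scaled distributions

We next compute how fast the disparity must grow. Let $f=e^{-V}$ be a density with $V$ even, convex, and continuously differentiable. We say that it has *regularly varying tails* if, for some $\alpha>0$,
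$$V'(ct)/V'(t)\to c^\alpha\quad\text{as }t\to\infty,\text{ for every }c>0.$$
Gaussians have $\alpha=1$. Set
$$f_g(m)=\frac1{\sigma_g}f\Big(\frac{m-\mu_g}{\sigma_g}\Big),\qquad 0<\frac{\mu_w}{\sigma_w}<\frac{\mu_o}{\sigma_o},\qquad \kappa=\frac{\mu_o}{\mu_w}\Big(\frac{\sigma_w}{\sigma_o}\Big)^{\alpha+1}.$$
Under SR, $L_o/L_w\to\kappa$, so $\kappa>1$ is the case in which the gap between the groups grows linearly in $L_w$. Let $\Delta_{\rm SR}(L)$ be the disparity of SR at the first threshold with $L_w\ge L$.

**Proposition 3 (Optimal rate of magnification).** *Assume regularly varying tails and $\kappa>1$. As $L\to\infty$:*

1. *If $\sigma_w<\sigma_o$, then $\Delta^*(L)\sim\Delta_{\rm SR}(L)\sim(\kappa-1)L$.*
2. *If $\sigma_w=\sigma_o$, then $\Delta^*(L)\sim\frac12(\kappa-1)L$. Moreover, $\Delta_{\rm SR}(L)\sim\Delta^*(L)$ if $p>0$, and $\Delta_{\rm SR}(L)\sim2\Delta^*(L)$ if $p=0$.*
3. *If $\sigma_w>\sigma_o$, magnification is avoidable. For all large $\tau$, some rule $s\ge s_\tau$ has $L_o(s)=L_w(s)\ge L_w(s_\tau)-\log2$.*

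In the first two cases with $p>0$, no rule removes a constant fraction of SR's shortfall from the reference. The halving at $p=0$ is achieved by one confidence function, $\max(t,\xi)$, where $\xi$ is an independent draw from the confidences of worst-group errors.

Corollary 1 of Jones et al. shows that SR can keep up with the reference at all thresholds only if the worst group has the *smaller* variance. When $\kappa>1$, Proposition 3 shows that a general rule can keep up at arbitrarily high accuracy exactly when the worst group has the *larger* variance.

## 5 Analysis: Gaussian margin distributions

For translated Gaussians we can give explicit bounds at every accuracy. Proofs are in Appendix C.

**Setup.** Let the margins be $\mathcal N(\mu_g,1)$ with $0<\mu_w<\mu_o$. Write $\kappa=\mu_o/\mu_w$ and $d=\mu_o-\mu_w$. Let $\pi=pf_w(0)/\bar f(0)$ be the worst group's share of the points on the decision boundary.

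**Proposition 4 (The Gaussian trade-off).** *Every rule with $L_w=L$ satisfies*
$$\Delta\ge\log\big(\pi+(1-\pi)e^{(\kappa-1)L/2}\big)\tag{1}$$
*and*
$$\coth\frac{\bar L}2\le\sup_{x>0}Q_L(x),\qquad Q_L(x)=\frac{(1-\pi)(\cosh\kappa x-\cosh x)+\coth(L/2)\sinh x}{\pi\sinh x+(1-\pi)\sinh\kappa x}.\tag{2}$$
*If the supremum is attained at some $x^*\ge L/2$, then a sequence of rules with $L_w\to L$ attains equality in (2) in the limit. When $p=0$, this is the case for every $L>0$.*

An accuracy $A$ with log-odds $L$ satisfies $\coth(L/2)=1/(2A-1)$. At $p=0$, (2) therefore gives the exact lower boundary of the achievable pairs of group accuracies. The extremal rules answer on two narrow bands, one at confidence $x^*/\mu_w$ and one at confidence zero. At $p=1/2$, (2) gives the 72% ceiling from Section 1.

For accurate models, the ceiling has a simple form. Let $\Phi$ and $\varphi$ be the standard normal CDF and density.

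**Corollary 2 (The fourth-power barrier).** *Fix $d>0$ and $p\in[0,1)$, and let the worst group's full-coverage error $\varepsilon=\Phi(-\mu_w)$ tend to zero.*

1. *Every rule that does not magnify has worst-group selective error at least $\varepsilon^{4+o(1)}$.*
2. *For each fixed $\gamma<4$ and all small $\varepsilon$, some deterministic rule does not magnify, has worst-group selective error at most $\varepsilon^\gamma$, and has coverage $1-o(1)$ on both groups.*

Exponents below four are thus available at almost full coverage, while exponents above four are unavailable at any coverage.

## 6 Analysis: Side information about the group

Real inputs often say more about the group than the confidence does. In the setting of Section 5, we now add a feature $z$ that is $\mathcal N(0,1)$ on the worst group and $\mathcal N(\rho,1)$ on the others. Given the group, it is independent of the label and the margin. A rule is now a function $s(t,z)$.

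Let $c^*(L)$ be the supremum of the average coverage $\bar C+\bar I$ over rules that do not magnify and have $L_w\ge L$. Let $c_{\rm SR}(L)$ be the average coverage of SR at worst-group log-odds $L$.

**Proposition 5 (The coverage cost of avoiding magnification).** *For fixed $0<\mu_w<\mu_o$, $p\in[0,1)$, and $\rho>0$, as $L\to\infty$,*
$$c^*(L)=c_{\rm SR}(L)^{\,r^2+o(1)},\qquad r=\begin{cases}\frac12\big(\frac d\rho+\frac\rho d\big)&\text{if }\rho<d,\\[2pt]1&\text{if }\rho\ge d.\end{cases}$$

Any $\rho>0$ removes the ceiling, but weak side information is expensive to use. For $\rho=d/10$, the coverage of SR is raised to a power above 25. The cost vanishes from the exponent exactly when $z$ separates the groups at least as well as the signed margin does. The proof is in Appendix D.

## 7 Discussion

In translated symmetric log-concave models with full support, magnification at high accuracy cannot be repaired by redesigning the abstention rule. On the distribution $\mathcal D$, no other confidence function repairs it either. A method that falls behind the group-agnostic reference may therefore be doing about as well as possible.

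Our results have several limits. For general data, the lower bounds cover only rules that depend on the confidence. They do not preclude retraining away a spurious feature, as group DRO aims to do. The rules in Corollary 2 and Proposition 5 are single operating points, and we do not claim that they extend to confidence functions that keep up with the reference at every threshold. Finally, our constructions narrow the gap by deliberately retaining uncertain predictions. They show that the bounds are tight, but a practitioner may reasonably prefer a larger gap and fewer errors.

## A Proofs: Setup

Throughout the appendices, $B$ denotes a constant that does not depend on the rule or on $L$. It may change from line to line.

### A.1 Point masses

For a measure $\nu$ on $[0,\infty)$, define the masses and log-odds by replacing $s(t)\,dt$ with $\nu(dt)$.

**Lemma 1.** *For every nonzero, finitely supported $\nu$, there are rules whose values of $(L_w,\bar L)$ converge to those of $\nu$.*

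*Proof.* Take $s$ proportional to $\sum_t\nu(\{t\})\mathbf 1_{[t,t+\eta]}$ and let $\eta\to0$. The densities are continuous and positive, and common factors cancel from the log-odds. ∎

### A.2 Reduction to rules

*Proof of Proposition 1.* Let $a_\pm(x_1)$ be the probability of predicting $\pm\operatorname{sign}(x_1)$, averaged over $u$ and the classifier's randomness. Put $s_\pm(t)=\frac12(a_\pm(t)+a_\pm(-t))$. Since $y$ is uniform, the correct and incorrect masses on group $g$ are
$$C_g(s_+)+I_g(s_-)\qquad\text{and}\qquad I_g(s_+)+C_g(s_-).$$
Taking $s_-=0$ proves the first claim.

For the second, the hypothesis gives $I_w(s_-)\le C_w(s_-)$. By the definition of $L$,
$$C_w(s_+)-e^LI_w(s_+)=e^LC_w(s_-)-I_w(s_-)\ge0,$$
with strict inequality unless $s_-$ vanishes almost everywhere. Coverage is positive, so $s_+$ is a rule in either case, and $L_w(s_+)\ge L$. In particular $\beta<1$.

The overall correct mass is at least $\bar C(s_+)$, and the overall incorrect mass is $\bar I(s_+)/(1-\beta)$. The overall log-odds are therefore at least
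$$\bar L(s_+)+\log(1-\beta)\ge L+\Delta^*(L)+\log(1-\beta).\qquad∎$$

## B Proofs: Log-concave margin distributions

### B.1 Translated distributions

**Lemma 2.** *Given a rule $s$, let $T$ have density $sf_w/C_w$ on $[0,\infty)$. Then $\mathbb Ee^{-\ell(T)}=e^{-L_w}$. If $\ell\ge0$, then $\mathbb E\ell(T)\ge L_w$. If $f_o/f_w$ is nondecreasing, then $\Delta\ge\log\mathbb E\lambda(T)$.*

*Proof.* The first expectation is $I_w/C_w$, and the second claim is Jensen's inequality. For the third, let $k=\bar f(0)/f_w(0)$. Then $\bar C/C_w=k\,\mathbb E\lambda(T)$. Monotonicity gives $\bar f(-t)\le kf_w(-t)$ for $t\ge0$, so $\bar I/I_w\le k$. Finally, $e^\Delta=(\bar C/C_w)/(\bar I/I_w)$. ∎

*Proof of Proposition 2.* Lemma 2 gives the lower bound.

For the upper bound, put $a=e^{-L}/2$. Take any $T$ with $\mathbb Ee^{-\ell(T)}\le a$ and $\mathbb E\lambda(T)<\infty$; if there is none, the bound is infinite. The mean of an integrable random vector lies in the convex hull of its range, so we may assume that $T$ takes finitely many values. Define
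$$\nu(dt)=\frac{\mathbb P(T\in dt)+a\,\delta_0(dt)}{f_w(t)}.$$
With $k$ as above, and using $\mathbb E\lambda(T)\ge1$, this measure has
$$C_w=1+a,\qquad I_w\le2a,\qquad \bar C\le k(1+a)\,\mathbb E\lambda(T),\qquad \bar I\ge ka.$$
Hence $L_w>L$ and $e^\Delta\le2\,\mathbb E\lambda(T)$. Apply Lemma 1 and take the infimum over $T$. ∎

*Proof of Corollary 1.* Write $f=e^{-V}$, and let $v$ be the right derivative of $V$. The function $\ell(t)=V(t+\mu_w)-V(t-\mu_w)$ is nondecreasing, with $\ell(0)=0$.

If $v$ is bounded, then so is $\ell$, and Lemma 2 gives $\Delta^*(L)=\infty$ for large $L$. Otherwise $v(t)\to\infty$, and
$$\log\frac{f(t-\mu_j)}{f(t-\mu_w)}\ge(\mu_j-\mu_w)\,v(t-\mu_j)\to\infty.$$
Thus $\lambda(t)\to\infty$. Fix $t_0$. For a rule with $L_w\ge L$, Markov's inequality gives $\mathbb P(T\le t_0)\le e^{\ell(t_0)-L}$. Therefore
$$e^\Delta\ge\lambda(t_0)\big(1-e^{\ell(t_0)-L}\big).$$
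Let $L\to\infty$ and then $t_0\to\infty$. ∎

### B.2 Translated and scaled distributions

Write $v=V'$, $a_g=2\mu_g/\sigma_g^{\alpha+1}$, and $\ell_g(t)=\log(f_g(t)/f_g(-t))$. Thus $\ell_w=\ell$ and $\kappa=a_o/a_w$. Each $\ell_g$ is nonnegative and nondecreasing on $[0,\infty)$.

Regular variation and monotonicity imply that $v\to\infty$, that $v$ grows at most polynomially, and that
$$v(ct+b)\sim c^\alpha v(t)\quad\text{for fixed }c>0\text{ and }b.\tag{3}$$
In particular, the expectations below are finite. Define
$$J(\tau)=\log\frac{C_o(s_\tau)}{I_w(s_\tau)}.$$

**Lemma 3.** *As $\tau\to\infty$, $\ell_g(\tau)\sim L_g(s_\tau)\sim a_gv(\tau)$. If $\sigma_w=\sigma_o$, then $J(\tau)\sim\frac12(\kappa+1)L_w(s_\tau)$. If $\sigma_w>\sigma_o$, then $J(\tau)\le0$ for large $\tau$.*

*Proof.* Let $S(x)=\int_x^\infty f$. For large $x$, convexity of $V$ gives
$$f(x)\,\frac{1-e^{-v(x+1)}}{v(x+1)}\le S(x)\le\frac{f(x)}{v(x)}.$$
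So the hazard rate $H=f/S$ satisfies $H\sim v$. The quantities $\ell_g(\tau)$ and $L_g(s_\tau)$ are the integrals of $v$ and of $H$ from $(\tau-\mu_g)/\sigma_g$ to $(\tau+\mu_g)/\sigma_g$. The first claim follows from (3).

Likewise, $J(\tau)$ is the integral of $H$ from $(\tau-\mu_o)/\sigma_o$ to $(\tau+\mu_w)/\sigma_w$. For equal scales this is asymptotic to $\frac12(a_o+a_w)v(\tau)$. If $\sigma_w>\sigma_o$, the lower limit eventually exceeds the upper limit. ∎

**Lemma 4.** *Let $s_{\tau,\delta}=\delta+(1-\delta)s_\tau$ and $\delta(\tau)=I_w(s_\tau)/I_w(s_0)$. For $0\le\delta\le\delta(\tau)$, we have $L_w(s_{\tau,\delta})\ge L_w(s_\tau)-\log2$. Moreover,*
$$L_o(s_{\tau,\delta(\tau)})\le\log\frac{1+e^{J(\tau)}}{I_o(s_0)}.$$

*Proof.* On the worst group, the correct mass is at least $C_w(s_\tau)$. The incorrect mass is at most $I_w(s_\tau)+\delta I_w(s_0)\le2I_w(s_\tau)$. On the other group, the correct mass is at most $C_o(s_\tau)+\delta$ and the incorrect mass is at least $\delta I_o(s_0)$. Finally, $C_o(s_\tau)/\delta(\tau)\le e^{J(\tau)}$. ∎

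The rule $s_{\tau,\delta(\tau)}$ is what results from thresholding $\max(t,\xi)$ at $\tau$.

*Proof of Proposition 3.*

**Case 1: $\sigma_w<\sigma_o$.** By (3), $\log(f_o/f_w)$ is increasing far to the right and decreasing far to the left. Hence $f_w\le Bf_o$, and $|\bar L-L_o|\le B$ for every rule. Lemma 3 now gives $\Delta_{\rm SR}(L)\sim(\kappa-1)L$.

For the lower bound, let $h(t)=f_o(-t)/f_w(t)$. By (3),
$$(\log h)'(t)\sim\big(\sigma_w^{-\alpha-1}-\sigma_o^{-\alpha-1}\big)v(t)\to\infty.$$
We can thus choose $t_0$ such that $h$ is nondecreasing on $[t_0,\infty)$ and $h\le h(t_0)$ on $[0,t_0]$. Put $\tilde\ell(t)=\ell(\max(t,t_0))$. Then
$$(h(t)-h(t'))(\tilde\ell(t)-\tilde\ell(t'))\ge0\quad\text{for all }t,t'\ge0.$$
Given a rule, take $T$ as in Lemma 2. Averaging the last inequality over two independent copies of $T$ shows that $h(T)$ and $\tilde\ell(T)$ have nonnegative covariance. Let $T'$ have density $s(t)f_o(-t)/I_o$, which is the law of $T$ reweighted by $h$. Then
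$$\mathbb E\ell(T')+\ell(t_0)\ge\mathbb E\tilde\ell(T')\ge\mathbb E\tilde\ell(T)\ge L_w.$$
Fix $0<\eta<\kappa-1$. Lemma 3 gives $\ell_o\ge(\kappa-\eta)\ell-B$, with $B$ depending on $\eta$. By Jensen's inequality,
$$L_o=\log\mathbb Ee^{\ell_o(T')}\ge\mathbb E\ell_o(T')\ge(\kappa-\eta)L_w-B.$$
So $\Delta^*(L)\ge(\kappa-1-\eta)L-B$. Since $\eta$ is arbitrary and $\Delta^*\le\Delta_{\rm SR}$, the claim follows.

**Case 2: $\sigma_w=\sigma_o$.** Rescale so that both equal 1. Then
$$\log\lambda(t)\sim(\mu_o-\mu_w)v(t)\sim\tfrac12(\kappa-1)\ell(t).$$
For each small $\eta>0$, we therefore have $\log\lambda\ge(\frac12(\kappa-1)-\eta)\ell-B$ on $[0,\infty)$. Lemma 2 and Jensen's inequality give
$$\Delta\ge\mathbb E\log\lambda(T)\ge\big(\tfrac12(\kappa-1)-\eta\big)L_w-B.$$

If $p>0$, then SR has $\bar C\le C_o$ and $\bar I\ge pI_w$. So $\bar L(s_\tau)\le J(\tau)-\log p$, and Lemma 3 shows that SR matches the lower bound.

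If $p=0$, Lemma 3 gives $\Delta_{\rm SR}(L)\sim(\kappa-1)L$. Choose $\tau$ with $L_w(s_\tau)=L+\log2$. By Lemmas 3 and 4, the rule $s_{\tau,\delta(\tau)}$ has $L_w\ge L$ and $L_o\le(\frac12(\kappa+1)+o(1))L$. This matches the lower bound.

**Case 3: $\sigma_w>\sigma_o$.** Let $\tau$ be large. At $\delta=0$, the rule $s_{\tau,\delta}$ has $L_o>L_w$ because $\kappa>1$. At $\delta=\delta(\tau)$ it has $L_o<L_w$, because Lemmas 3 and 4 show that $L_o$ is bounded above while $L_w\to\infty$. By continuity, $L_o=L_w$ for some intermediate $\delta$. This rule has $\Delta=0<\Delta_0$, and Lemma 4 bounds its log-odds. ∎

## C Proofs: Gaussian margin distributions

### C.1 The Gaussian trade-off

*Proof of Proposition 4.* Here $\ell(t)=2\mu_wt$ and $\lambda(t)=\pi+(1-\pi)e^{dt}$. Lemma 2 gives $\mathbb ET\ge L/(2\mu_w)$. Since $\lambda$ is convex and increasing, (1) follows.

For (2), note that $f_g(\pm t)=f_g(0)e^{-t^2/2}e^{\pm\mu_gt}$. Let $\omega$ be the image of the measure $s(t)e^{-t^2/2}dt$ under $x=\mu_wt$. Computing $(C+I)/(C-I)$ gives
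$$\coth\frac{L}2=\frac{\int\cosh x\,d\omega}{\int\sinh x\,d\omega},\qquad \coth\frac{\bar L}2=\frac{\int[\pi\cosh x+(1-\pi)\cosh\kappa x]\,d\omega}{\int[\pi\sinh x+(1-\pi)\sinh\kappa x]\,d\omega}.\tag{4}$$
By the first identity, the numerator of $Q_L$ integrates to the numerator of the second fraction. The denominator of $Q_L$ integrates to its denominator. This proves (2). The argument still holds if we add an atom at zero to $\omega$, since the numerator and denominator of $Q_L$ both vanish there.

Put $x_0=L/2$, and suppose that the supremum is attained at $x^*\ge x_0$. Take $\omega=\delta_{x^*}+a\delta_0$ with
$$a=\coth x_0\sinh x^*-\cosh x^*=\frac{\sinh(x^*-x_0)}{\sinh x_0}\ge0.$$
By (4), this measure has $L_w=L$ and $\coth(\bar L/2)=Q_L(x^*)$. Lemma 1 supplies the rules.

Finally, let $p=0$. Then
$$Q_L(x)=\frac{\cosh\kappa x-\sinh(x_0-x)/\sinh x_0}{\sinh\kappa x}.$$
Its derivative is $N(x)/\sinh^2\kappa x$, where
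$$N(x)=-\kappa+\frac{\cosh(x_0-x)\sinh\kappa x+\kappa\sinh(x_0-x)\cosh\kappa x}{\sinh x_0}.$$
We have $N(0)=0$ and
$$N'(x)=\frac{(\kappa^2-1)\sinh\kappa x\,\sinh(x_0-x)}{\sinh x_0}.$$
So $N$ is positive on $(0,x_0]$ and then decreases to $-\infty$. Hence $Q_L$ has a unique maximizer, and it exceeds $x_0$. ∎

### C.2 The example in Section 1

Let $p=1/2$, $\mu_w=1/2$, and $\mu_o=1$. From $\Phi(1/2)=0.691462\ldots$ and $\Phi(1)=0.841344\ldots$, we get $e^{\Delta_0}<1.4641$.

Consider a rule with worst-group accuracy at least $0.72$, and let $k=\bar f(0)/f_w(0)$. Adding an atom of mass $a/f_w(0)$ at zero changes $e^\Delta$ to
$$\frac{\bar C/k+a}{C_w+a}\cdot\frac{I_w+a}{\bar I/k+a}.$$
Both factors are nonincreasing in $a$, because $\bar C/k\ge C_w$ and $I_w\ge\bar I/k$. The accuracy tends to $1/2$ as $a\to\infty$. It therefore suffices to treat accuracy exactly $0.72$, where $e^L=18/7$ and $\coth(L/2)=25/11$.

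With $q=1-\pi=1/(1+e^{3/8})=0.40733\ldots$ and $u=\tanh(x/2)$,
$$Q_L=\frac{qu(3+u^2)+\frac{25}{11}(1-u^2)}{1+q+(3q-1)u^2}.$$
The numerator minus $1.723$ times the denominator is at most
$$0.408u^3-2.655u^2+1.223u-0.152.$$
On $[0,1]$ this cubic peaks near $u=0.244$, where it is below $-0.005$. By (2), $\coth(\bar L/2)\le1.723$, and so
$$e^\Delta\ge\frac{2.723}{0.723}\cdot\frac7{18}>1.4646>e^{\Delta_0}.$$

### C.3 The fourth-power barrier

*Proof of Corollary 2.* Write $\mu=\mu_w$, so that $\log(1/\varepsilon)\sim\mu^2/2$. Define
$$R_0=\frac{\Phi(-\mu-d)}{\Phi(-\mu)},\qquad R_1=\frac{\varphi(\mu+d)}{\varphi(\mu)}=e^{-d\mu-d^2/2}.$$
The Mills ratio estimate $\varphi(x)/\Phi(-x)=x+O(1/x)$ gives
$$R_1=R_0\big(1+d/\mu+O(\mu^{-2})\big).\tag{5}$$
At full coverage $1\le\bar C/C_w\le2$, so
$$1\le e^{\Delta_0}\big(p+(1-p)R_0\big)\le2.\tag{6}$$

**Lower bound.** We have $1-\pi=(1-p)R_1/(p+(1-p)R_1)$. If $\Delta\le\Delta_0$, then (1), (5), and (6) give
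$$e^{dL_w/(2\mu)}\le\frac{e^{\Delta_0}}{1-\pi}=O(1/R_1).$$
Thus $L_w\le2\mu^2+O(\mu)$. The error $1/(1+e^{L_w})$ is therefore at least $\varepsilon^{4+o(1)}$.

**Construction.** Choose $\eta\in(0,1)$ with $(2-\eta)^2>\gamma$, and put $\tau=(1-\eta)\mu$. Answer exactly on $[0,a]\cup[\tau,\infty)$, where $a$ solves
$$\int_0^a\varphi(\mu+t)\,dt=\mu^2\,\Phi(-\mu-\tau).$$
The right side is $e^{-(2-\eta)^2\mu^2/2+O(\log\mu)}$. At $a=\mu^{-2}$, the left side is $e^{-\mu^2/2+O(\log\mu)}$, which is larger. So a solution $a\le\mu^{-2}$ exists for large $\mu$.

Both groups have correct mass at least $\Phi(\eta\mu)\to1$. Also,
$$I_w=(1+\mu^2)\Phi(-\mu-\tau)=\varepsilon^{(2-\eta)^2+o(1)}.$$
This gives the claimed coverage and error.

It remains to check that the rule does not magnify. On $[0,a]$ we have $f_o(-t)/f_w(-t)\ge R_1e^{-da}$. By (5), for large $\mu$,
$$\frac{I_o}{I_w}\ge\frac{R_1e^{-da}}{1+\mu^{-2}}\ge R_0\Big(1+\frac d{2\mu}\Big).$$
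Using (6) and $\bar C/C_w\le1/\Phi(\eta\mu)$, we obtain
$$e^{\Delta_0-\Delta}\ge\Phi(\eta\mu)\,\frac{p+(1-p)I_o/I_w}{p+(1-p)R_0}\ge\big(1-e^{-\eta^2\mu^2/2}\big)\Big(1+\frac{(1-p)dR_0}{2\mu}\Big).$$
Since $R_0=e^{-O(\mu)}$, the right side exceeds 1 for large $\mu$. ∎

## D Proofs: Side information about the group

Write $u=(t,z)$, extend $s$ by zero to $t<0$, and let $\varphi_2$ be the standard normal density on $\mathbb R^2$. Define
$$G(\theta)=\int s(u)\varphi_2(u-\theta)\,du,\qquad K(\theta)=\log\int s(u)e^{\theta\cdot u}\varphi_2(u)\,du=\log G(\theta)+\tfrac12|\theta|^2.$$
The masses $C_w,I_w,C_o,I_o$ are the values of $G$ at
$$\theta_1=(\mu_w,0),\quad\theta_2=(-\mu_w,0),\quad\theta_3=(\mu_o,\rho),\quad\theta_4=(-\mu_o,\rho).$$
Hence $L_w=K(\theta_1)-K(\theta_2)$ and $L_o=K(\theta_3)-K(\theta_4)$. The function $K$ is smooth and convex. Its gradient is the mean of the probability measure $P_\theta$ with density $s(u)\varphi_2(u-\theta)/G(\theta)$, so the first coordinate of the gradient is nonnegative.

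**Lemma 5.** *A rule with average coverage $c$ satisfies $|\nabla K(\theta_j)|\le\sqrt{2\log(1/c)}+B$ for $j=1,\dots,4$.*

*Proof.* Put $b=\nabla\log G(\theta)=\mathbb E_{P_\theta}(u-\theta)$. By Jensen's inequality and $s\le1$,
$$e^{|b|^2}\le\mathbb E_{P_\theta}e^{b\cdot(u-\theta)}\le e^{|b|^2/2}/G(\theta).$$
So $|b|\le\Lambda(\theta)$, where $\Lambda=\sqrt{2\log(1/G)}$. Since $0<G<1$, the function $\Lambda$ is differentiable, with $|\nabla\Lambda|=|b|/\Lambda\le1$.

One of the four masses is at least $c/2$. Hence $\Lambda(\theta_j)\le\sqrt{2\log(1/c)}+B$ for all four points. Finally, $\nabla K(\theta)=b+\theta$. ∎

*Proof of Proposition 5.* Put $\tau=L/(2\mu_w)$. By the Mills ratio estimate, SR reaches log-odds $L$ at threshold $\tau+o(1)$, so $\log c_{\rm SR}(L)\sim-\tau^2/2$. We must show that $\log c^*(L)\sim-r^2\tau^2/2$.

**Upper bound on coverage.** Take a rule with $L_w\ge L$ and coverage $c$. Let $R=\sqrt{2\log(1/c)}+B$ be the bound from Lemma 5, and write $\nabla K(\theta_1)=(t_1,z_1)$. Convexity gives $L_w\le2\mu_wt_1$. So $\tau\le t_1\le R$ and $|z_1|\le\sqrt{R^2-\tau^2}$. By convexity again,
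$$K(\theta_3)-K(\theta_1)\ge d\,t_1+\rho z_1\ge d\,\tau-\rho\sqrt{R^2-\tau^2},$$
$$K(\theta_2)-K(\theta_4)\ge\nabla K(\theta_4)\cdot(d,-\rho)\ge-\rho R.$$
Up to additive constants, the left sides are $\log(C_o/C_w)$ and $\log(I_w/I_o)$. Since $\bar C\ge(1-p)C_o$ and $\bar I\le\max(I_w,I_o)$,
$$\Delta\ge d\,\tau-\rho\big(R+\sqrt{R^2-\tau^2}\big)-B.$$
If the rule does not magnify, then $q=R/\tau\ge1$ satisfies
$$q+\sqrt{q^2-1}\ge d/\rho-O(1/\tau).$$
The left side is continuous and strictly increasing in $q$. When $\rho<d$, it equals $d/\rho$ at $q=r$. Hence $q\ge r-o(1)$ in both cases, uniformly over rules. This gives $\log c^*(L)\le-(r^2-o(1))\tau^2/2$.

**Construction.** Set $(a,b)=(\sqrt{r^2-1},\,r)$ if $\rho<d$, and $(a,b)=(0,\,d/\rho)$ otherwise. In both cases $\rho(a+b)=d$, $1+a^2=r^2$, and $b\le r$. Let $h=(d+\log2)/\rho$ and $S=[0,1]^2$, and define
$$u_1=(\tau,-a\tau),\qquad u_2=(0,\,b\tau+h).$$
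For large $\tau$, the squares $u_1+S$ and $u_2+S$ are disjoint. The minimum $\eta$ of $\varphi_2$ on their union is $e^{-r^2\tau^2/2+O(\tau)}$. Define a rule by
$$s\varphi_2=\eta\big(\mathbf 1_{u_1+S}+e^{-\mu_w\tau}\mathbf 1_{u_2+S}\big).$$
With $m(\theta)=\int_Se^{\theta\cdot u}du$, we have
$$e^{K(\theta)}=\eta\,m(\theta)\big(e^{\theta\cdot u_1}+e^{-\mu_w\tau+\theta\cdot u_2}\big).$$
All four masses, and hence the coverage, are $e^{-r^2\tau^2/2+O(\tau)}$.

Since $m(\mu,z)/m(-\mu,z)=e^\mu$,
$$L_w=\mu_w+\log\frac{e^{\mu_w\tau}+e^{-\mu_w\tau}}{2e^{-\mu_w\tau}}=2\mu_w\tau+\mu_w-\log2+o(1).$$
Using $\rho(a+b)=d$ and $|d-\mu_w|<\mu_o$,
$$L_o=\mu_o+\log\frac{e^{\mu_o\tau}+e^{(d-\mu_w)\tau+\rho h}}{e^{-\mu_o\tau}+e^{(d-\mu_w)\tau+\rho h}}=2\mu_w\tau+\mu_o-\rho h+o(1).$$
Our choice of $h$ makes $L_o-L_w\to0$. Since $\bar L$ lies between $L_w$ and $L_o$, we get $\Delta\to0$. As $\Delta_0>0$, the rule does not magnify for large $\tau$. Increasing $\tau$ by a constant ensures $L_w\ge L$ and leaves the coverage exponent unchanged. ∎
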